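\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Noise Threshold for the Mean-field Limit of Pure Jump Markov Games on Finite State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$-player games on a finite state space with a finite horizon. The players control their jump intensities at a quadratic cost, their payoffs depend continuously on the empirical measure, and they make involuntary jumps at a rate $\eta_N\ge0$. Such a game has exactly one Markov perfect equilibrium. If $\eta_N$ converges, $N\eta_N\to\infty$, and the initial law charges every state, then all limit points of these equilibria are weak mean-field equilibria. The condition $N\eta_N\to\infty$ is sharp, and below it failure is generic in the following sense. Let $N\eta_N$ be bounded, for instance $\eta_N=0$, and consider the two-state games whose two terminal payoffs agree at some point. For a set of these games which is open and dense in the uniform norm, there are a horizon and an interval of initial laws such that, for all large $N$, the equilibrium stays a fixed distance from all weak mean-field equilibria with probability at least $0.99$. For one Lipschitz game without noise we obtain, along a subsequence, an explicit deterministic limit which is not a mean-field equilibrium. This refutes the subsequential form of a conjecture of Hajek and Livesay.
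\end{abstract}

\noindent 91A16, 91A15, 60J27.

\noindent{\bf Keywords}: Mean-field games, pure jump Markov process, Markov perfect equilibrium, convergence problem, pivotal players.

\section{Introduction}

A mean-field game replaces many indistinguishable players by one representative player who takes the evolution of the population as given. The replacement rests on the belief that a single player is too small to influence the others. It can be justified in two directions. One may show that a solution of the mean-field game yields an approximate Nash equilibrium for $N$ players. Or one may show that the exact equilibria converge to solutions of the mean-field game. Only the second statement says that the limit model predicts equilibrium play in the finite game.

The theory was founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. For jump dynamics the first direction is treated by Basna, Hilbert and Kolokoltsov \cite{BHK1,BHK2} and by Cecchin and Fischer \cite{CF}. A notable feature of \cite{BHK2}, which is our starting point, is that the dynamics need not be smoothing. In particular, a player may be able to switch her jumps off. We ask whether the second direction holds for such dynamics, and how much noise it needs.

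Let $E$ be a finite set. A player in state $x$ chooses intensities $\alpha_y\ge0$, $y\ne x$, and jumps to $y$ at rate $\alpha_y+\eta$. The background rate $\eta=\eta_N\ge0$ is outside her control. The generator of the $N$ players is thus
\begin{equation}\label{gen}
 \mathfrak A^N F(\mathbf x)=\sum_{i=1}^N\sum_{y\ne x_i}
 \big(\alpha^i_y(t,\mathbf x)+\eta\big)\big(F(\mathbf x^{i\to y})-F(\mathbf x)\big),
 \qquad \mathbf x\in E^N,
\end{equation}
where $\mathbf x^{i\to y}$ is $\mathbf x$ with $x_i$ replaced by $y$. Player $i$ maximizes
\begin{equation}\label{payoff}
 \EE\Big[\int_0^T\Big(f(X^i_t,\mu^{N,i}_t)-\tfrac12|\alpha^i_t|^2\Big)dt+g(X^i_T,\mu^{N,i}_T)\Big].
\end{equation}
Here $\mu^{N,i}$ is the empirical measure of the other players, and $f,g$ are continuous. If $E$ is placed in $\RR^d$, this is a pure jump game of the form considered in \cite{BHK2}. It has exactly one Markov perfect equilibrium, so no choice among $N$-player equilibria is involved. We write $\mu^N_t$ for the empirical measure of all players in this equilibrium.

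Convergence of $\mu^N$ to a mean-field equilibrium is known when the horizon is short compared with the Lipschitz constants of the data \cite{GMS}. It is also known when the master equation has a regular solution \cite{BC,CP}, by the method of \cite{CDLL}, and for a symmetric two-state example with several mean-field equilibria \cite{CDFP}. General results without such structure rely on noise. For non-degenerate diffusions, Lacker \cite{La} proved that all limit points are weak, that is possibly random, mean-field equilibria. A slowly vanishing Brownian noise is treated under displacement monotonicity in \cite{CJR}. For (\ref{gen})--(\ref{payoff}) with two states, Lipschitz payoffs and fixed $\eta>0$, Hajek and Livesay \cite[Proposition 1]{HL} proved that every deterministic limit is a mean-field equilibrium. Directly after that proposition they conjectured that the same is true for $\eta=0$.

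On the negative side, there are examples with finitely many actions in which some $N$-player equilibria have no mean-field counterpart; see \cite{DGG} and \cite[Section 7.2.5]{CD}. They use trigger strategies in games with several equilibria. That noise in the observation of actions can make small players negligible is a known theme in economics \cite{LP,FLP}.

We prove the following.
\begin{itemize}
\item[(a)] If $\eta_N$ converges, $N\eta_N\to\infty$, and the initial law has full support, then every limit point of $\mu^N$ is a weak mean-field equilibrium (Theorem \ref{thm:pos}).
\item[(b)] Let $N\eta_N\le L$ and $E=\{0,1\}$. Among the games whose two terminal payoffs agree at some point, (a) fails on a set which is open and dense in the uniform norm. For each game in this set there are a horizon and an interval of initial laws such that every weak mean-field equilibrium ends well beyond a certain level. Yet for all large $N$, with probability at least $0.99$, the process $\mu^N$ never reaches that level (Theorem \ref{thm:neg}).
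\item[(c)] For one Lipschitz game with $\eta=0$, a subsequence of $\mu^N$ converges to an explicit deterministic flow which is not a mean-field equilibrium (Proposition \ref{prop:fluid}).
\end{itemize}
Our main result is (b). It shows that without noise neither smooth payoffs, nor strictly convex costs, nor a genericity assumption can secure the mean-field limit. The horizon and the size of the discrepancy in (b) depend on the game and may be small. In (c) we do not prove convergence of the whole sequence, which the definition of a limit in \cite{HL} literally requires.

The mechanism behind (b) is as follows. State $1$ pays a running bonus and charges a small terminal fee. If the final fraction of players in state $1$ is well above a level $\theta$, everybody suffers a loss, and those in state $0$ suffer more. The representative player ignores her effect on this fraction, so the bonus carries the population across $\theta$. In the finite game, consider the probability of the loss as a function of the number of players in state $1$. Backward in time this function steepens until it rises within two lattice steps. A player at the foot of this front is pivotal and does not jump. Since nobody jumps there, the front does not move. This resembles the pinning of fronts in lattice equations \cite{Ke}. The closest result for games is \cite[Theorem 7]{CDFP}, where symmetry produces a level which the players never cross. There the players move away from that level, and the limit is a mean-field equilibrium.

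Section 2 recalls the equilibrium equations and states the hypothesis used for (b). In Section 3 we study the propagator of the empirical measure and prove that the front forms and is pinned. Section 4 deals with the representative player. The two theorems are proved in Section 5, and (c) in the Appendix.

\section{Preliminary Results}

Let $\cP$ be the set of probability measures on $E$, and $\cP_N$ the set of empirical measures of $N$ points. For $\mu\in\cP_N$ with $\mu(x)>0$ put
\[
 \mu^{x}=\frac{N\mu-\delta_x}{N-1},\qquad \mu^{xy}=\mu+\frac{\delta_y-\delta_x}{N},\qquad
 D_{xy}F(\mu)=F(\mu^{xy})-F(\mu).
\]
We write $z^\pm=\max(\pm z,0)$, $h_\eta(z)=\frac12(z^+)^2+\eta z$ and $R=\|g\|_\infty+T\|f\|_\infty$.

Strategies are bounded measurable functions of $(t,\mathbf x)$. A \emph{Markov perfect equilibrium} is a profile which is a Nash equilibrium from every initial time and state. Let $V(t,x,\mu)$ be the value of a player in state $x$ when the empirical measure of all players is $\mu$. Her gain from a jump to $y$ is
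\[
 z_{xy}(t,\mu)=V(t,y,\mu^{xy})-V(t,x,\mu).
\]
Dynamic programming leads to the Nash system
\begin{equation}\label{nash}
\begin{split}
 -\partial_tV(t,x,\mu)={}&f(x,\mu^x)+\sum_{y\ne x}h_\eta(z_{xy})\\
 &+\sum_{w\ne y}\big(N\mu(w)-\mathbf 1_{w=x}\big)(z_{wy}^++\eta)\,D_{wy}V(t,x,\mu)
\end{split}
\end{equation}
with $V(T,x,\mu)=g(x,\mu^x)$. Terms with a vanishing coefficient are omitted. The next statement is well known; see \cite{GMS}, \cite[Section II]{HL} and \cite[Section 2.1]{CDFP}.

\begin{proposition}\label{prop:nash}
System (\ref{nash}) has a unique solution on $[0,T]$, and $|V|\le R$. The intensities $\alpha_y=z_{xy}^+$ form the only Markov perfect equilibrium, up to null sets of times.
\end{proposition}

\begin{proof}
The system is a locally Lipschitz ordinary differential equation. By the verification theorem, a local solution is the value of one player against the intensities $z^+$ of the others, and $z^+$ is her best response. No strategy earns more than $R$, and $\alpha=0$ earns at least $-R$, so the solution is global. In any Markov perfect equilibrium, each value function solves a Bellman equation whose maximizer is unique. The $N$ value functions therefore solve the version of (\ref{nash}) on $E^N$, which also has only one solution.
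\end{proof}

We allow mean-field equilibria to be random, as in \cite{La}, and describe them by their forward and backward equations.

\begin{definition}\label{def:weak}
A \emph{weak mean-field equilibrium} with background rate $\eta$ and initial law $\mu_0$ is a continuous adapted $\cP$-valued process $\mu$, on some filtered probability space, for which there is a progressively measurable process $Y$ with values in $[-R,R]^E$ such that
\begin{equation}\label{fwd}
 \mu_t=\mu_0+\int_0^t\sum_{x\ne y}\mu_u(x)\big((Y_u(y)-Y_u(x))^++\eta\big)(\delta_y-\delta_x)\,du
\end{equation}
and $Y_t=\EE[\xi_t\mid\cF_t]$ for almost every $t$, where
\begin{equation}\label{bwd}
 \xi_t(x)=g(x,\mu_T)+\int_t^T\Big(f(x,\mu_u)+\sum_{y\ne x}h_\eta\big(Y_u(y)-Y_u(x)\big)\Big)du .
\end{equation}
\end{definition}

Equation (\ref{fwd}) is the kinetic equation, and $Y$ is the value process of the representative player. If $\mu$ is deterministic, Gronwall's lemma shows that $Y$ is the deterministic solution of her Bellman equation. Then $\mu$ is a mean-field equilibrium in the usual sense.

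For $E=\{0,1\}$ we identify $\mu$ with $m=\mu(1)$ and write $f_x(m)$, $g_x(m)$. We use the remaining time $\tau=T-t$ and the number $k$ of players in state $1$, and put
\[
 A_k(\tau)=V(T-\tau,1,\tfrac kN),\qquad B_k(\tau)=V(T-\tau,0,\tfrac kN),\qquad z_k=A_{k+1}-B_k .
\]
At count $k$, a player in state $0$ uses the intensity $z_k^+$, and a player in state $1$ uses $z_{k-1}^-$.

We now describe the two-state games for which the limit will fail. Fix $\theta\in(0,1)$ and put $\rho=\frac12\min(\theta,1-\theta)$. The following constants depend on $\rho$ only:
\begin{gather*}
 \gamma=\frac{\rho}{128},\qquad q=\frac{\gamma^2}{8},\qquad p=\frac{\rho q}{4},\qquad
 \sigma=\frac{\rho p^2}{64},\qquad \eps=\frac{\sigma}{6},\\
 S=\frac{16}{\rho\sigma},\qquad K=7S+2,\qquad C_0=3S+\frac{8(K+3)}{\rho}+1 .
\end{gather*}
Let $0<r\le\rho$ and $I=[\theta-r,\theta+r]$, so that $m\ge\rho$ and $1-m\ge\rho$ on $I$. Given an amplitude $\lambda>0$, define a width and two ramps by
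\[
 \delta=\frac{\eps\lambda T}{C_0},\qquad
 \varphi(m)=\min\Big\{1,\frac{(m-\theta+\delta)^+}{2\delta}\Big\},\qquad
 \psi(m)=\varphi(m-K\delta).
\]
Note that $0\le\psi\le\varphi\le1$. Finally, let $M\ge1$ and $L\ge0$.

\medskip
\noindent{\bf Hypothesis A}
\begin{itemize}
\item (A1) $\|f\|_\infty<M$, $\|g\|_\infty<M$, and $(M+\lambda+L)T\le\eps r/100$.
\item (A2) There are constants $c,c'$ such that each of the four functions
\[
 g_0-c+\lambda\varphi,\qquad g_1-c+\lambda(p+\gamma\psi),\qquad T(f_0-c'),\qquad T(f_1-c')-\lambda q
\]
has absolute value less than $\eps\lambda/10$ on $I$.
\end{itemize}

For fixed parameters this is an open condition on $(f,g)$ in the uniform norm. The constants $c,c'$ do not affect differences of values, and we subtract them from the payoffs. By (A1) we have $T\le1$, so differences of values are bounded by $4M$. We also have $(K+1)\delta\le\eps\lambda T<r/8$.

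\section{The Propagator of the Empirical Measure}

Throughout this section $E=\{0,1\}$, Hypothesis A holds, $0\le\eta\le L/N$, and $N$ is large. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $\eta$, in time and in $k$.

Consider the birth and death chain which records voluntary jumps only. Its generator is
\begin{equation}\label{L}
 (\cL F)_k=(N-k)z_k^+(F_{k+1}-F_k)-k\,z_{k-1}^-(F_k-F_{k-1}).
\end{equation}
Involuntary jumps arrive at total rate $N\eta\le L$. Hence this chain can be coupled with the equilibrium count so that the two agree outside an event of probability at most $LT$.

We apply the propagator of the chain to the two ramps. Let $\Phi$ and $\Psi$ solve $\partial_\tau F=\cL F$ with $\Phi_k(0)=\varphi(k/N)$ and $\Psi_k(0)=\psi(k/N)$. They are the expected terminal values of $\varphi$ and $\psi$ for the chain started at $k$ with remaining time $\tau$. Thus $0\le\Psi\le\Phi\le1$. Both are nondecreasing in $k$, because two independent copies of the chain cannot pass each other without meeting. Put
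\[
 \zeta_k=z_k/\lambda,\qquad W=\{k:\ |k/N-\theta|\le r/4\}.
\]

\begin{lemma}\label{lem:cons}
For $k\in W$ and $\tau\in[0,T]$ we have $|\zeta_k|\le2$ and
\begin{equation}\label{cons}
 \Big|\zeta_k-\Big(\Phi_k-\gamma\Psi_{k+1}-p+\frac{q\tau}{T}\Big)\Big|\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
Whatever one player does, the number of jumps of the others is dominated by a Poisson variable of mean $(4M+\eta)NT$. By (A1), their empirical fraction moves by less than $r/8$ with probability $1-o(1)$. If it stays in $I$, her payoff before the cost of control lies in $[-1.1\lambda,\,0.1\lambda]$ by (A2), whatever her own path. Since $\alpha=0$ costs nothing, her value lies in this interval up to $o(1)$ whenever the initial fraction is within $3r/4$ of $\theta$. Hence $|z_k|\le2\lambda$ for $|k/N-\theta|\le r/2$.

Now start the equilibrium from $k$ or $k+1$, with $k\in W$. With probability $1-o(1)$ all chosen intensities remain at most $2\lambda$. The expected cost of control of a given player is thus at most $2\lambda^2T+o(1)$. She jumps with probability at most $2\lambda T+o(1)$, and this changes her expected payoff by at most $2.4\lambda^2T+o(1)$. Using (A2), the coupling above and the continuity of the ramps, we find that both
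\[
 |B_k+\lambda\Phi_k|\quad\text{and}\quad
 \Big|A_{k+1}+\lambda\Big(p+\gamma\Psi_{k+1}-\frac{q\tau}T\Big)\Big|
\]
are at most $\lambda(\eps/5+5\lambda T+LT)+o(1)\le\eps\lambda/2$. Subtracting gives (\ref{cons}).
\end{proof}

The rest of the section uses no property of the game other than Lemma \ref{lem:cons}. We pass to the fast time $s=N\lambda\tau$ and denote $d/ds$ by a dot. Then
\begin{equation}\label{fast}
 \dot\Phi_k=\Big(1-\frac kN\Big)\zeta_k^+(\Phi_{k+1}-\Phi_k)-\frac kN\,\zeta_{k-1}^-(\Phi_k-\Phi_{k-1}),
\end{equation}
and the same equation holds for $\Psi$. On $W$ the weights $k/N$ and $1-k/N$ lie in $[\rho,1]$. We call $\tau\le\eps T$, equivalently $s\le C_0\delta N$, the \emph{formation period}. By (\ref{cons}), for $k\in W$,
\begin{align}
 \zeta_k&\ge\Phi_k-2\gamma &&\text{at all times},\label{low}\\
 \zeta_k&\le\Phi_k-p+2\eps &&\text{in the formation period}.\label{up}
\end{align}
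Put
\[
 j_0=\lfloor(\theta-\delta)N\rfloor,\qquad i_0=\lceil(\theta+\delta)N\rceil,\qquad
 k_0=\lceil(\theta+(K+1)\delta)N\rceil .
\]
The interval $[j_0-1,k_0+1]$ is contained in $W$.

\begin{definition}
At a given time, $j\in[j_0,i_0]$ is a \emph{left anchor} if $\Phi_{j-l}\le p\,2^{-l-1}$ for all $l\ge0$. Likewise $i\in[j_0,i_0]$ is a \emph{right anchor} if $1-\Phi_{i+l}\le2^{-l-1}$ for all $l\ge0$.
\end{definition}

At $s=0$ the site $j_0$ is a left anchor and $i_0$ is a right anchor.

\begin{lemma}\label{lem:anchor}
i) A right anchor $i$ at time $s_0$ remains one at all later times. Moreover $\zeta_k\ge1/4$ for $k\in W$, $k\ge i$, and
\begin{equation}\label{rtail}
 1-\Phi_{i+l}(s)\le2^{-l-1}e^{-\rho(s-s_0)/8},\qquad l\ge1 .
\end{equation}
ii) A left anchor $j$ at time $s_0$ remains one for the rest of the formation period. During this time $\zeta_k\le-p/4$ for $k\in W$, $k\le j$, and
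\begin{equation}\label{ltail}
 \Phi_{j-l}(s)\le p\,2^{-l-1}e^{-\rho p(s-s_0)/8},\qquad l\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
i) Consider first $i=i_0$ and $s_0=0$. As long as $\Phi_i\ge3/8$, monotonicity and (\ref{low}) give $\zeta_k\ge1/4$ for $k\in W$, $k\ge i$. The chain then cannot jump down from $i_0+1$, so $\Phi_k=1$ for $k>i_0$. If $\Phi_i\in[3/8,1/2]$ and $\Phi_{i+1}\ge3/4$, then (\ref{fast}) and $\zeta_{i-1}^-\le2\gamma$ give
\[
 \dot\Phi_i\ge\rho/16-2\gamma>0 .
\]
Hence $\Phi_i$ never falls below $1/2$. For a general anchor $i$ the argument is the same: there are no downward jumps from the sites $i<k\le i_0$, so $\Phi_k$ is nondecreasing in time at these sites. The upward rate there is at least $\rho/4$. The right side of (\ref{rtail}) is therefore a supersolution of the equation for $1-\Phi$, and (\ref{rtail}) follows.

ii) As long as $\Phi_j\le3p/5$, inequality (\ref{up}) gives $\zeta_k\le-p/4$ for $k\in W$, $k\le j$. Applied to $j_0$, this shows that the chain cannot jump up from $j_0$, so $\Phi_k=0$ for $k\le j_0$ throughout the formation period. For $j_0<k\le j$ there are no upward jumps, and the downward rate is at least $\rho p/4$. Thus $\Phi_k$ is nonincreasing in time, and the right side of (\ref{ltail}) is a supersolution.
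\end{proof}

The initial front has a width of order $N$ sites. We show next that it contracts to two steps, although (\ref{cons}) has an error which does not vanish as $N\to\infty$.

\begin{lemma}\label{lem:front}
At time $s_1=3S\delta N$ there is a left anchor $j$ such that $j+2$ is a right anchor.
\end{lemma}

\begin{proof}
To get from $i_0+1$ to the set $\{\psi>0\}$, the chain must make at least $7S\delta N-2$ upward jumps from sites of $W$. In a fast time of at most $s_1$, the number of such jumps is dominated by a Poisson variable of mean $6S\delta N$. Hence $\Psi_{i_0+1}=o(1)$ for $s\le s_1$, and (\ref{cons}) gives
\begin{equation}\label{scalar}
 |\zeta_k-(\Phi_k-p)|\le3\eps=\sigma/2,\qquad j_0\le k\le i_0,\quad s\le s_1 .
\end{equation}
Suppose that $j$ is a left anchor and $i\ge j+3$ is a right anchor at a time $s_0\le s_1-S$. We claim that at time $s_0+S$ either $j+1$ is a left anchor or $i-1$ is a right anchor. Since $i_0-j_0\le3\delta N$, the lemma follows by iterating this claim.

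Divide $[s_0,s_0+S]$ into four periods of length $4/(\rho\sigma)$. From the end of the first period on, (\ref{rtail}) and (\ref{ltail}) give
\[
 \Phi_{j-l}\le p\,2^{-l-2}\quad(l\ge0),\qquad 1-\Phi_{i+l}\le2^{-l-2}\quad(l\ge1).
\]
In particular $\Phi_{i+1}\ge7/8$, so $\dot\Phi_i\ge\rho/32-2\gamma=\rho/64$ whenever $\Phi_i\le3/4$. From the end of the second period on we thus also have $\Phi_i\ge3/4$. Since anchors persist, it suffices to find a moment in the last two periods at which $\Phi_{j+1}\le p/2$ or $\Phi_{i-1}\ge1/2$.

Suppose that $\Phi_{j+1}>p+\sigma$ throughout the third period. By (\ref{scalar}), $\zeta_k\ge\sigma/2$ for $j+1\le k\le i-1$. As $i-2\ge j+1$, there are no downward jumps from $i-1$. Therefore $\dot\Phi_{i-1}\ge\rho\sigma/8$ as long as $\Phi_{i-1}\le1/2$, and the value $1/2$ is reached within this period.

Otherwise $\Phi_{j+1}\le p+\sigma$ at some moment of the third period. Whenever $\Phi_{j+1}\in[p/2,p+\sigma]$ we have $\zeta_{j+1}^+\le3\sigma/2$, $\zeta_j^-\ge p/4$ and $\Phi_{j+1}-\Phi_j\ge p/4$. Consequently
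\[
 \dot\Phi_{j+1}\le\frac{3\sigma}2-\frac{\rho p^2}{16}\le-\sigma .
\]
So $\Phi_{j+1}\le p/2$ holds at some moment before the end of the fourth period.
\end{proof}

From now on $j=j_N$ denotes the site given by Lemma \ref{lem:front}. The chain leaves the front quickly and then moves away from it, so it can no longer distinguish the two ramps.

\begin{lemma}\label{lem:flush}
We have $\Phi_j=o(1)$ at $\tau=\eps T$, and $\max_k(\Phi_k-\Psi_k)=o(1)$ for $\tau\ge\eps T$.
\end{lemma}

\begin{proof}
Put $U=\Phi-\Psi$ and $s_2=s_1+8(K+3)\delta N/\rho$. The formation period ends at $s_2+\delta N$. For $k\le j$ and $s\in[s_2,s_2+\delta N]$, estimate (\ref{ltail}) gives $U_k\le\Phi_k=o(1)$.

At the sites $k\in W$ with $k\ge j+3$, from time $s_1$ on, there are no downward jumps and the upward rate is at least $\rho/4$. Also $\zeta_{k_0}>0$ at all times, so $\Psi_k=1$ for $k>k_0$. Comparison with a supersolution yields
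\[
 U_k\le1-\Psi_k\le2^{k_0-k}e^{-\rho(s-s_1)/8},\qquad k\ge j+3,\quad s\ge s_1 .
\]
Since $k_0-j\le(K+3)\delta N$, this is $o(1)$ for $s\ge s_2$.

Two sites remain. The rate from $j+1$ to $j$ and the rate from $j+2$ to $j+3$ are both at least $\rho p/4$. On $[s_2,s_2+\delta N]$ the maximum principle therefore gives
\[
 \max(U_{j+1},U_{j+2})\le e^{-\rho p(s-s_2)/4}+o(1).
\]
Thus $\max_kU_k=o(1)$ at $\tau=\eps T$. This maximum is nonincreasing in $\tau$, because $\partial_\tau U=\cL U$.
\end{proof}

For larger $\tau$ the private incentive $q\tau/T-p$ in (\ref{cons}) becomes positive. Nevertheless one of two neighbouring upward jumps stays switched off.

\begin{proposition}\label{prop:wall}
Let $\tau_*$ be the first $\tau\in[\eps T,T]$ with $z_j(\tau)\ge0$, and $\tau_*=\infty$ if there is none.

i) For $\eps T\le\tau\le\min(\tau_*,T)$ we have $\Phi_j=o(1)$.

ii) For $\tau_*\le\tau\le T$ we have $z_{j+1}<0$, and $\Phi_{j+1}$ is nonincreasing and at most $\gamma/4$.

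iii) If the initial fraction is at most $\theta-\delta$, then the equilibrium fraction $m^N_t$ satisfies
\[
 \PP\big(m^N_t<\theta+\delta\ \text{ for all } t\le T\big)\ge0.99 .
\]
\end{proposition}

\begin{proof}
While $z_j<0$, the function $\Phi_j$ is nonincreasing. This proves i).

By (\ref{cons}) and Lemma \ref{lem:flush},
\begin{equation}\label{late}
 \zeta_k\le q+\Phi_k-\gamma\Phi_{k+1},\qquad k\in W,\quad\tau\ge\eps T .
\end{equation}
At $\tau_*$ this gives $\gamma\Phi_{j+1}\le q+o(1)\le2q$, that is, $\Phi_{j+1}\le\gamma/4$. Since $j+2$ is a right anchor, $\Phi_{j+2}\ge1/2$. So whenever $\Phi_{j+1}\le\gamma/3$, inequality (\ref{late}) yields
\[
 \zeta_{j+1}\le q+\gamma/3-\gamma/2<0 ,
\]
and then $\dot\Phi_{j+1}\le0$. This proves ii).

By i), ii) and monotonicity, $\Phi_k(T)\le\gamma/4$ for $k\le j_0$. Along the chain (\ref{L}), $\Phi$ is a nonnegative martingale. It is at least $1/2$ when the chain is at $i_0$, which is always a right anchor. The chain therefore reaches $i_0$ with probability at most $\gamma/2$. The equilibrium count does so with probability at most $\gamma/2+LT<0.01$.
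\end{proof}

\section{Optimal Control for a Representative Player}

We first compare the incentives of a player in the finite game with those of a representative player. Here $E$ is any finite set and Hypothesis A is not assumed. We suppose that $\sup_N\eta_N<\infty$ and that the deterministic initial measures $\mu_0^N$ converge to a law $\mu_0$ of full support.

The total jump rate of each player is bounded by a constant $\Lambda$. Put $c_0=\frac12e^{-\Lambda T}\min_x\mu_0(x)$ and
\[
 \vartheta=\inf\{t:\ \min_x\mu^N_t(x)<c_0\},\qquad
 Y^N_t(x)=V(t\wedge\vartheta,x,\mu^N_{t\wedge\vartheta}).
\]
Comparison with independent exponential clocks of rate $\Lambda$ shows that $\PP(\vartheta\le T)\to0$. For $t<\vartheta$ we have
\begin{equation}\label{split}
 z_{xy}(t,\mu^N_t)=Y^N_t(y)-Y^N_t(x)+D_{xy}V(t,y,\mu^N_t).
\end{equation}
The last term is the effect of the player's jump on the population, which the representative player neglects. The following bound on it is a martingale form of the principle that few players can be pivotal; compare \cite{AS,La}.

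\begin{lemma}\label{lem:energy}
There is a constant $C$ such that, for all large $N$ and all $x$ and $w\ne y$,
\begin{equation}\label{energy}
 \EE\int_0^{T\wedge\vartheta}(z_{wy}^++\eta_N)\,\big|D_{wy}V(t,x,\mu^N_t)\big|^2\,dt\le\frac CN .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{nash}) and Dynkin's formula,
\begin{equation}\label{mart}
\begin{split}
 \cM_t(x)=Y^N_t(x)-Y^N_0(x)+\int_0^{t\wedge\vartheta}\Big[&f(x,(\mu^N_u)^x)+\sum_{y\ne x}h_{\eta_N}(z_{xy})\\
 &-\sum_{y\ne x}(z_{xy}^++\eta_N)D_{xy}V(u,x,\mu^N_u)\Big]du
\end{split}
\end{equation}
is a martingale. It is bounded uniformly in $N$, because $|V|\le R$. Its expected quadratic variation
\[
 \EE\int_0^{T\wedge\vartheta}\sum_{w\ne y}N\mu^N_t(w)(z_{wy}^++\eta_N)\big|D_{wy}V(t,x,\mu^N_t)\big|^2dt
\]
is therefore bounded too. It remains to use $\mu^N_t(w)\ge c_0$ for $t<\vartheta$.
\end{proof}

For $\eta_N=0$ the lemma says nothing about a jump which is switched off. Proposition \ref{prop:wall} exhibits exactly such a jump. We now show that the representative player does not stop there.

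\begin{proposition}\label{prop:mfg}
Let $E=\{0,1\}$, assume Hypothesis A, and put $\ell=p\lambda T/8$. Every weak mean-field equilibrium with $\eta=0$ and $m_0\in[\theta-\ell,\theta]$ satisfies $m_T\ge\theta+3\ell$ almost surely.
\end{proposition}

\begin{proof}
Let $Z=Y(1)-Y(0)$. For almost every $t$,
\begin{gather*}
 \frac{dm_t}{dt}=(1-m_t)Z_t^+-m_tZ_t^-,\\
 Z_t=\EE\Big[(g_1-g_0)(m_T)+\int_t^T\Big((f_1-f_0)(m_u)-\tfrac12Z_u|Z_u|\Big)du\ \Big|\ \cF_t\Big].
\end{gather*}
Since $|Z|\le4M$, the flow stays in $I$ by (A1). The essential supremum of $|Z|$ then satisfies $\|Z\|\le1.1\lambda+2MT\|Z\|$, so $\|Z\|\le2\lambda$. Using (A2) and $\varphi-\gamma\psi\ge0$, we get
\[
 Z_t\ge\lambda\Big(q\frac{T-t}{T}-p\Big)-\frac{2\eps\lambda}{5}-2\lambda^2T
 \ge\lambda\Big(q\frac{T-t}{T}-p-\eps\Big).
\]
The function $z\mapsto\rho z^+-z^-$ is nondecreasing, and its value at $a-b$ is at least $\rho a-b$ for $a,b\ge0$. Hence
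\[
 \frac{dm_t}{dt}\ge\rho Z_t^+-Z_t^-\ge\lambda\Big(\rho q\frac{T-t}T-p-\eps\Big).
\]
As $\rho q=4p$, integration gives $m_T-m_0\ge\lambda T(p-\eps)\ge4\ell$.
\end{proof}

\section{Law of Large Numbers: The Noise Threshold}

If $\sup_N\eta_N<\infty$, then $\mu^N$ is the sum of a uniformly Lipschitz process and a martingale of variance $O(1/N)$. Its laws are therefore tight in the Skorokhod space, and all limit points have continuous paths. The question is whether they are equilibria.

\begin{theorem}\label{thm:pos}
Let $E$ be finite, let $f,g$ be continuous, and let $T>0$. Suppose that the deterministic initial measures $\mu^N_0$ converge to a law $\mu_0$ of full support, that $\eta_N\to\eta\in[0,\infty)$, and that $N\eta_N\to\infty$. Then every limit point in law of $\mu^N$ is a weak mean-field equilibrium with background rate $\eta$ and initial law $\mu_0$.
\end{theorem}

\begin{proof}
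By Lemma \ref{lem:energy},
\[
 \EE\int_0^{T\wedge\vartheta}|D_{wy}V(t,x,\mu^N_t)|^2dt\le\frac{C}{N\eta_N}\to0 .
\]
Together with (\ref{split}) and $\PP(\vartheta\le T)\to0$, this shows that $(\mu^N,Y^N)$ satisfies (\ref{fwd}) up to an error which tends to zero in $L^1$, uniformly in $t$. Let $\xi^N$ be given by (\ref{bwd}) with $(\mu^N,Y^N)$ in place of $(\mu,Y)$, and let $\cF^N$ be the filtration of the game. In the same way, (\ref{mart}) and the uniform continuity of $f,g$ give
\begin{equation}\label{approx}
 \sup_t\EE\big|Y^N_t-\EE[\xi^N_t\mid\cF^N_t]\big|\to0 .
\end{equation}

The process $Y^N$ is a bounded martingale plus a uniformly Lipschitz process. By orthogonality of martingale increments,
\[
 \EE\int_0^{T-h}|Y^N_{t+h}-Y^N_t|^2dt\le Ch .
\]
So the norm of $Y^N$ in the Sobolev space $H^{1/4}(0,T)$ is bounded in mean square, and $Y^N$ is tight in $L^2(0,T)$. Let $(\mu,Y)$ be a joint limit point. Then $|Y|\le R$ and (\ref{fwd}) holds. Let $\cF_t$ be generated by the continuous process $(\mu_u,\int_0^uY_v\,dv)$, $u\le t$. Choose the version $Y_t=\limsup_n n\int_{(t-1/n)^+}^tY_v\,dv$, which is progressively measurable.

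Let $G$ be a bounded continuous function of the values of this continuous process at finitely many times up to $u$. Passing to the limit in (\ref{approx}) gives
\[
 \EE\Big[G\int_a^b(Y_t-\xi_t)\,dt\Big]=0,\qquad u\le a<b\le T .
\]
Take rational $u$ and a countable determining family of functions $G$. For almost every $t$ we obtain $\EE[Y_t-\xi_t\mid\cF_u]=0$ for all rational $u<t$. These $\sigma$-fields generate $\cF_t$, so $Y_t=\EE[\xi_t\mid\cF_t]$.
\end{proof}

We come to the main result. Let $\cG$ be the set of all $(f_0,f_1,g_0,g_1)\in C([0,1])^4$ such that $g_0(m)=g_1(m)$ for at least one $m$.

\begin{theorem}\label{thm:neg}
Let $E=\{0,1\}$ and $L\ge0$. There is a set $\cO\subset\cG$, open in $C([0,1])^4$ and dense in $\cG$, with the following property. For every game in $\cO$, after exchanging the two states if necessary, there are $T>0$, $\theta\in(0,1)$ and $\ell>0$ such that, with $J=(\theta-\ell,\theta-\ell/2)\subset(0,1)$:

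i) every weak mean-field equilibrium with $\eta=0$ and $m_0\in J$ satisfies
\[
 m_T\ge\theta+3\ell\quad\text{almost surely};
\]

ii) for all sufficiently large $N$, all background rates in $[0,L/N]$ and all $m^N_0\in J$, the Markov perfect equilibrium satisfies
\[
 \PP\big(m^N_t<\theta+\ell\ \text{ for all } t\le T\big)\ge0.99 .
\]
\end{theorem}

\begin{proof}
Let $\cO$ consist of the games which, possibly after exchanging the states, satisfy Hypothesis A with the given $L$ and some $\theta,r,M,\lambda,T$. This set is open. By (A2), $g_1-g_0$ is negative at $\theta-r$ and positive at $\theta+r$, so $\cO\subset\cG$. Put $\ell=p\lambda T/8$ and note that $\delta\le\ell/2$. Then i) is Proposition \ref{prop:mfg}, and ii) follows from Proposition \ref{prop:wall} iii).

To prove density, take a game in $\cG$, a point $\theta_0$ with $g_0(\theta_0)=g_1(\theta_0)=:c$, and $0<\kappa<1$. After exchanging the states we may assume $f_1(\theta_0)\ge f_0(\theta_0)=:c'$. Put $b=f_1(\theta_0)-c'+\kappa>0$. Choose $\theta\in(0,1)$ and $r\le\rho$ such that, on $I$, all four payoff functions are within $\kappa$ of their values at $\theta_0$. Let $M=\|f\|_\infty+\|g\|_\infty+3$ and $\lambda=bT/q$. For small $T$ we have $\lambda\le\kappa$ and $(M+\lambda+L)T\le\eps r/100$. On $I$, replace $f_0,f_1,g_0,g_1$ by
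\[
 c',\qquad c'+b,\qquad c-\lambda\varphi,\qquad c-\lambda(p+\gamma\psi).
\]
Each function changes by at most $2\kappa$. Extend the changes continuously to $[0,1]$ with the same bound. The resulting game satisfies Hypothesis A.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\eta_N\to0$. The conclusion of Theorem \ref{thm:pos} holds for all two-state games with polynomial payoffs, all horizons and all initial laws of full support if and only if $N\eta_N\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:pos}. Otherwise $N\eta_N\le L$ along a subsequence, for some $L$. The open set $\cO$ contains a game with polynomial payoffs. Let $m^N_0\to m_0\in J$. Every limit point along the subsequence satisfies $\PP(m_T\le\theta+\ell)\ge0.99$, so it is not a weak mean-field equilibrium.
\end{proof}

\begin{remark}
i) Replacing $(T,f,g,\eta)$ by $(aT,f/a^2,g/a,\eta/a)$ only rescales time and payoffs. Hence, for $\eta=0$, the limit fails on a nonempty open set of games for every prescribed horizon.

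ii) Suppose that the four functions in (A2) vanish on $I$. By Proposition \ref{prop:mfg}, every weak equilibrium from $m_0\in J$ ends beyond both ramps. Then $Y$, and with it $m$, is uniquely determined. So the limit can fail even when the mean-field equilibrium from the given initial law is unique.

iii) There is no conflict with the short-time result of \cite{GMS}. The product of $T$ and the slope of $\lambda\varphi$ is the large constant $C_0/(2\eps)$. Nor do we contradict the construction of approximate equilibria in \cite{BHK1,BHK2,CF}. Theorem \ref{thm:neg} shows that an approximate equilibrium which follows the mean-field flow need not be close to the exact one.
\end{remark}

\section{Appendix}

We identify one anomalous limit explicitly. Take $\theta=1/2$, $r=\rho=1/4$, $M=2$, $L=0$ and $\lambda=T/q$, with $T$ so small that $\lambda<1$ and (A1) holds. On all of $[0,1]$ let
\begin{equation}\label{model}
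 f_0=0,\qquad f_1=1,\qquad g_0=-\lambda\varphi,\qquad g_1=-\lambda(p+\gamma\psi),\qquad\eta=0 .
\end{equation}
This Lipschitz game belongs to the class studied in \cite{HL}.

As a reference problem, take the one-player problem obtained from (\ref{model}) by deleting $\varphi$ and $\psi$. With a prime denoting $d/d\tau$, its values $\bar A,\bar B$ and their difference $\bar z=\bar A-\bar B$ satisfy
\[
 \bar A'=1+\tfrac12(\bar z^-)^2,\qquad \bar B'=\tfrac12(\bar z^+)^2,\qquad
 \bar A(0)=-\lambda p=-T/16,\qquad\bar B(0)=0 .
\]
The function $\bar z$ changes sign once, from negative to positive, at a time $\tau_0\in[T/32,T/16]$.

\begin{proposition}\label{prop:fluid}
For the game (\ref{model}) there are a horizon $T'\in(\tau_0,T]$, a subsequence of $N$, and initial states with $m^N_0\to\theta_*\in(0,1)$, such that $m^N$ converges uniformly in probability to
\begin{equation}\label{flow}
 m_t=\theta_*\exp\Big(-\int_0^t\bar z^-(T'-u)\,du\Big),\qquad 0\le t\le T' .
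\end{equation}
This flow is constant on $[0,T'-\tau_0]$ and is not a mean-field equilibrium.
\end{proposition}

\begin{proof}
The data do not depend on time, so shortening the horizon does not change $A,B,z$ as functions of $\tau$. Put $a_k=\bar A-A_k$ and $b_k=\bar B-B_k$. Along every path, the payoff in (\ref{model}) is at most the reference payoff minus the terminal value of $\lambda\gamma\psi$. Hence
\begin{equation}\label{deficit}
 a_k\ge0,\qquad b_k\ge0,\qquad a_k\ge\lambda\gamma\Psi_k-o(1).
\end{equation}

\emph{Step 1.} For any sequence $\tau^N\to\tau_0$ we claim that
\begin{equation}\label{compare}
 a_k,\ b_k\le C\Phi_k+o(1),\qquad\tau\le\tau^N .
\end{equation}
By (\ref{nash}),
\begin{align*}
 a_k'&=\tfrac12\big((\bar z^-)^2-(z_{k-1}^-)^2\big)+(N-k)z_k^+(a_{k+1}-a_k)+(k-1)z_{k-1}^-(a_{k-1}-a_k),\\
 b_k'&=\tfrac12\big((\bar z^+)^2-(z_k^+)^2\big)+(N-k-1)z_k^+(b_{k+1}-b_k)+k\,z_{k-1}^-(b_{k-1}-b_k).
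\end{align*}
Let $w_k=e^{C_1\tau}(\lambda\Phi_k+\kappa_N)$. Choose positive $\kappa_N\to0$ so that $a_k,b_k<w_k$ at $\tau=0$ and $(\bar z^+)^2\le\kappa_N$ on $[0,\tau^N]$. The function $w$ is nondecreasing in $k$ and satisfies $w'=\cL w+C_1w$.

Consider the first time at which some $a_k$ or $b_k$ equals $w_k$. If $a_k=w_k$, then $z_{k-1}=\bar z-a_k+b_{k-1}\le\bar z+w_k$. The first equation gives $a_k'\le(\cL w)_k+C_2w_k$, with $C_2$ independent of $N$ and $C_1$. If $b_k=w_k$, the second equation gives $b_k'\le(\cL w)_k+w_k$. For $C_1>\max(C_2,1)$ both are impossible at a first contact. This proves (\ref{compare}).

\emph{Step 2.} We find $T'>\tau_0$, a subsequence, sites $n\in\{j,j+1\}$ and times $\tau^N\ge\tau_0$ with $\tau^N\to\tau_0$, such that
\begin{equation}\label{gate}
 z_n<0\ \text{ on }[\tau^N,T'],\qquad\Phi_n(\tau^N)\to0 .
\end{equation}
Let $\tau_*=\tau_*(N)$ be as in Proposition \ref{prop:wall}. If $\limsup_N\tau_*>\tau_0$, choose $T'\in(\tau_0,T]$ and a subsequence with $\tau_*>T'$. Then take $n=j$ and $\tau^N=\tau_0$.

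Otherwise take $T'=T$, $n=j+1$ and $\tau^N=\max(\tau_0,\tau_*)$. At time $\tau_*$ we have $\Phi_j=o(1)$ and $\bar z\le o(1)$. By (\ref{deficit}) and (\ref{compare}),
\[
 0\le z_j=\bar z-a_{j+1}+b_j\le-\lambda\gamma\Psi_{j+1}+o(1).
\]
So $\Psi_{j+1}(\tau_*)=o(1)$, and $\Phi_{j+1}(\tau_*)=o(1)$ by Lemma \ref{lem:flush}. Now (\ref{gate}) follows from Proposition \ref{prop:wall} ii).

\emph{Step 3.} Pass to a further subsequence with $n/N\to\theta_*$, and start the game of horizon $T'$ from the count $n$. While the remaining time lies in $[\tau^N,T']$, the count cannot exceed $n$. On this interval (\ref{nash}) and $z_n^+=0$ show that $\min_{k\le n}A_k$ increases in $\tau$ at rate at least $1$, whereas $\bar A'=1$. By (\ref{compare}) and (\ref{gate}), for $1\le k\le n$,
\[
 A_k\ge\bar A-o(1)\ge\bar B-o(1)\ge B_{k-1}-o(1).
\]
The downward intensities are thus $o(1)$, and $m^N$ stays at $\theta_*$ in the limit.

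For the rest of the game, $\Phi$ along the count is a nonnegative martingale of mean $o(1)$. By (\ref{compare}), the upward intensity $z_k^+\le\bar z^++b_k$ tends to $0$ in $L^1$. Likewise the downward intensity $z_{k-1}^-$ tends to $\bar z^-$ in $L^1$. The martingale part of $m^N$ vanishes, and Gronwall's lemma gives (\ref{flow}).

Finally, $\EE\,\varphi(m^N_{T'})\to0$, so $\varphi(m_{T'})=\psi(m_{T'})=0$. A representative player facing the flow (\ref{flow}) therefore solves the reference problem. For $t<T'-\tau_0$ her unique optimal intensity is $\bar z(T'-t)>0$ in state $0$ and zero in state $1$. The kinetic equation would then require $m$ to increase on this interval, where it is constant.
\end{proof}

\end{document}
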